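\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\defeq}{\triangleq}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the Quadratic Decay of the Information Rate Function of a Finite Channel: A Short Proof with an Explicit Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

%***********************************************************
\begin{abstract}
For a channel with finite input and output alphabets, the mutual information of an input distribution falls short of the capacity by at least a constant times its squared Euclidean distance from the set of capacity-achieving distributions.
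This property goes back to Strassen and to Polyanskiy--Poor--Verd\'u.
Complete proofs, based on polyhedral geometry, were given by Cao--Tomamichel and by Nakibo\u{g}lu--Cheng.
This note gives a short proof that consists of one extremal choice and one derivative.
The resulting bound holds on the whole probability simplex.
When the capacity is positive, its constant is one quarter of the smallest nonzero loss of capacity that can be caused by deleting input symbols.
The argument also applies under finitely many linear input constraints.
\end{abstract}

%***********************************************************
\section{Background}
Consider a discrete memoryless channel (DMC) $W$ with finite input alphabet $\set{X}$ and finite output alphabet $\set{Y}$.
Write $\set{P}(\set{X})$ for the set of input distributions, and $pW$ for the output distribution induced by $p\in\set{P}(\set{X})$.
Entropy $H$ and relative entropy $D$ are taken to the same base.
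The \emph{information rate function} of $W$ is the mutual information
\begin{equation}\label{eq:def:I}
I_W(p) \defeq H(pW)-\sum_{x\in\set{X}} p(x)\, H\big(W(\cdot|x)\big).
\end{equation}
Its maximum is the capacity $C$.
Since $I_W$ is continuous and concave, its set of maximizers $\Pi$ is nonempty, compact and convex.
Let $p^\Pi$ be the point of $\Pi$ nearest to $p$ in the Euclidean norm.

The \emph{quadratic decaying property}, as formulated in~\cite[Theorem~1]{cao}, asserts that there are $\alpha,\mu>0$ with
\begin{equation}\label{eq:property}
I_W(p)\leq C-\alpha\norm{p-p^\Pi}_2^2 \qquad\text{whenever } \norm{p-p^\Pi}_2\leq\mu .
\end{equation}
It is used in converse bounds at finite blocklength, such as~\cite[Theorem~48]{ppv} and~\cite[Lemma~7]{tt}.

If $C=0$, then $\Pi=\set{P}(\set{X})$ and~\eqref{eq:property} holds for all $\alpha$ and $\mu$.
Suppose that $C>0$.
For nonempty $\set{S}\subseteq\set{X}$, let $C_\set{S}\defeq\max\{I_W(p)\mid \supp p\subseteq\set{S}\}$ be the capacity when only the symbols in $\set{S}$ may be sent, and put
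\begin{equation}\label{eq:def:delta}
\delta\defeq\min\left\{C-C_\set{S} \;\middle|\; \emptyset\neq\set{S}\subseteq\set{X},\ C_\set{S}<C\right\}.
\end{equation}
This is a minimum of finitely many positive numbers, and there is at least one of them because a single symbol has capacity zero.
Hence $\delta>0$.
We prove~\eqref{eq:property} in the following form.

\begin{theorem}\label{thm:main}
Let $W$ be a DMC with finite alphabets and capacity $C>0$. Then
\begin{equation}\label{eq:main}
I_W(p)\leq C-\frac{\delta}{4}\norm{p-p^\Pi}_2^2 \qquad\text{for every } p\in\set{P}(\set{X}).
\end{equation}
In particular, \eqref{eq:property} holds with $\alpha=\delta/4$ and any $\mu>0$.
\end{theorem}

The earliest arguments for~\eqref{eq:property}, by Strassen~\cite{strassen} and by Polyanskiy, Poor and Verd\'u~\cite{ppv}, expand $I_W$ to second order at $p^\Pi$.
Cao and Tomamichel~\cite{cao} pointed out that both leave a gap at the same place: the rate of decay has to be uniform over the directions of $p-p^\Pi$, including when $p^\Pi$ is on the boundary of the simplex.
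They closed it by showing that these directions generate a finite union of closed cones, and by estimating the tail of the Taylor series.

The work closest to this note, and the simplest earlier proof that we know of, is that of Nakibo\u{g}lu and Cheng~\cite{nc}.
They replace the Taylor series by Pinsker's inequality and Tops{\o}e's identity~\cite{topsoe}, which reads
\begin{equation}\label{eq:topsoe}
C-I_W(p)=\sum_{x\in\set{X}}p(x)\Big(C-D\big(W(\cdot|x)\,\big\|\,q^\star\big)\Big)+D(pW\|q^\star),
\end{equation}
where $q^\star$ is the unique capacity-achieving output distribution.
This bounds the loss from below in terms of $pW-q^\star$ and a linear function of $p$.
These quantities must then be compared with $\norm{p-p^\Pi}_2$, and that step again uses polyhedral geometry.
One could instead quote Hoffman's error bound for linear systems~\cite{hoffman} at this point, as is customary for similar objectives in optimization (see, e.g.,~\cite{beck}), but the uniformity problem is then solved inside the quoted theorem.
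The paper~\cite{nc} also gives explicit constants, determines the slowest decay near $\Pi$ exactly, and treats more general output spaces.
We do not claim that $\delta/4$ is the best constant.

The proof below never compares output distances with input distances, and it does not study the directions $p-p^\Pi$.
It therefore needs no cones and no error bound for linear systems.
It also does without Taylor remainders, Pinsker's inequality, the uniqueness of $q^\star$, and the description of $\Pi$ as a polytope.
Besides one-variable calculus, it uses only that $\Pi$ is compact and convex, and that $D$ is nonnegative and convex in its second argument.

%***********************************************************
\section{A short proof}\label{sec:proof}

The idea is to approach $p$ from the optimal distribution that can be removed from $p$ with the largest weight, rather than from the nearest one.
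There are two steps.
\begin{enumerate}
\item Write $p=(1-t)p_0+tp_1$ with $p_0\in\Pi$ and $t$ as small as possible.
If $p\notin\Pi$, no optimal distribution fits inside the support of $p_1$, so $p_1$ loses at least $\delta$.
\item Show that $p$ loses at least $t^2/2$ times as much as $p_1$.
\end{enumerate}

Both steps have precedents.
Subtracting as much as possible of a convex set and examining the support of the remainder is the idea of the Lewenstein--Sanpera decomposition in entanglement theory~\cite{ls}, and constants defined by minimizing over the faces of a polytope are familiar from the analysis of the Frank--Wolfe algorithm~\cite{pena}.
In Step~2), the derivative~\eqref{eq:derivative} and its consequence~\eqref{eq:optimality} are the classical optimality computation for capacity (cf.~\cite{topsoe} and~\cite[Section~4.5]{gallager}), and~\eqref{eq:convexity} is a standard bound on the skew divergence (see~\cite{melbourne,ns} for related inequalities).
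Everything we need is derived here, beginning with Step~2).

\begin{lemma}\label{lem:segment}
Let $p_0,p_1\in\set{P}(\set{X})$ and $p_t\defeq(1-t)p_0+tp_1$.
If $I_W(p_t)\leq I_W(p_0)$ for all $t\in[0,1]$, then
\begin{equation}
I_W(p_0)-I_W(p_t)\geq\frac{t^2}{2}\big(I_W(p_0)-I_W(p_1)\big) \qquad\text{for all } t\in[0,1].
\end{equation}
\end{lemma}
\begin{proof}
Put $f(t)\defeq I_W(p_0)-I_W(p_t)$ and $q_t\defeq p_tW=(1-t)q_0+tq_1$.
The function $f$ is continuous and nonnegative on $[0,1]$, with $f(0)=0$.
Because the sum in~\eqref{eq:def:I} is linear in $p$,
\[
f(t)=t f(1)+(1-t)H(q_0)+tH(q_1)-H(q_t).
\]
For $0<t<1$ we have $\frac{\mathrm{d}}{\mathrm{d}t}H(q_t)=-\sum_y\big(q_1(y)-q_0(y)\big)\log q_t(y)$, where $y$ ranges over $\supp q_0\cup\supp q_1$.
Thus
\begin{equation}\label{eq:derivative}
f'(t)=f(1)-D(q_1\|q_t)+D(q_0\|q_t).
\end{equation}
As $t\downarrow0$, this tends to $f(1)-D(q_1\|q_0)\in[-\infty,\infty)$.
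A negative limit would make $f$ negative just to the right of $0$, so
\begin{equation}\label{eq:optimality}
D(q_1\|q_0)\leq f(1).
\end{equation}
Convexity of $D$ in its second argument now gives
\begin{equation}\label{eq:convexity}
D(q_1\|q_t)\leq(1-t)\,D(q_1\|q_0)\leq(1-t)f(1).
\end{equation}
Inserting this and $D(q_0\|q_t)\geq0$ into~\eqref{eq:derivative} yields $f'(t)\geq t f(1)$.
Integrating, we get $f(t)\geq t^2f(1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $p\notin\Pi$.
The triples $(t,p_0,p_1)\in[0,1]\times\Pi\times\set{P}(\set{X})$ satisfying
\begin{equation}\label{eq:decomposition}
p=(1-t)p_0+tp_1
\end{equation}
form a compact set, which is nonempty because one can take $t=1$ and $p_1=p$.
Choose a triple with the smallest $t$.
Since $p\notin\Pi$, we have $t>0$.

We claim that no $\pi\in\Pi$ has its support inside $\set{S}\defeq\supp p_1$.
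Otherwise $r\defeq(p_1-\varepsilon\pi)/(1-\varepsilon)$ is a distribution for some small $\varepsilon\in(0,1)$, and
\begin{equation}\label{eq:improve}
p=\big[(1-t)p_0+t\varepsilon\pi\big]+t(1-\varepsilon)\,r .
\end{equation}
By convexity of $\Pi$, the bracket is $1-t(1-\varepsilon)$ times a point of $\Pi$.
So~\eqref{eq:improve} has the form~\eqref{eq:decomposition} with the smaller weight $t(1-\varepsilon)$, a contradiction.

Hence $C_\set{S}<C$, and $I_W(p_1)\leq C_\set{S}\leq C-\delta$ by~\eqref{eq:def:delta}.
Lemma~\ref{lem:segment} applies because $p_0\in\Pi$, and gives
\begin{equation}\label{eq:loss}
C-I_W(p)\geq\frac{\delta}{2}\,t^2 .
\end{equation}
Finally, since $p_0$ and $p_1$ are probability vectors,
\begin{equation}\label{eq:distance}
\norm{p-p^\Pi}_2^2\leq\norm{p-p_0}_2^2=t^2\norm{p_1-p_0}_2^2\leq t^2\big(\norm{p_1}_2^2+\norm{p_0}_2^2\big)\leq2t^2 .
\end{equation}
Together, \eqref{eq:loss} and~\eqref{eq:distance} prove~\eqref{eq:main}.
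\end{proof}

%***********************************************************
\section{Channels with linear input constraints}

Both~\cite{cao} and~\cite{nc} also establish quadratic decay under finitely many linear constraints on the input, such as bounds on average costs.
The proof above covers this case once input sub-alphabets are replaced by faces of the feasible set.

Let $\set{A}\subset\mathbb{R}^\set{X}$ be finite, and suppose that
\begin{equation}
\set{P}_\set{A}\defeq\left\{p\in\set{P}(\set{X}) \;\middle|\; \langle p,a\rangle\geq0 \text{ for all } a\in\set{A}\right\}
\end{equation}
is nonempty.
Let $C^\set{A}$ be the maximum of $I_W$ on $\set{P}_\set{A}$, and let $\Pi^\set{A}$ be the compact convex set on which it is attained.
Adding the standard basis vectors to $\set{A}$ does not change $\set{P}_\set{A}$, so we assume that they belong to $\set{A}$.
A \emph{face} of $\set{P}_\set{A}$ is a nonempty set of the form
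\begin{equation}
\set{F}_\set{B}\defeq\left\{p\in\set{P}_\set{A} \;\middle|\; \langle p,a\rangle=0 \text{ for all } a\in\set{B}\right\},\qquad\set{B}\subseteq\set{A}.
\end{equation}
There are finitely many faces, and each is compact.
If $\Pi^\set{A}=\set{P}_\set{A}$, quadratic decay holds with any constant.
The remaining case is as follows.

\begin{theorem}\label{thm:constrained}
Let $W$ be a DMC with finite alphabets, let $\set{A}$ be as above, and suppose that $\Pi^\set{A}\neq\set{P}_\set{A}$.
Then some face is disjoint from $\Pi^\set{A}$, the number
\begin{equation}
\delta^\set{A}\defeq C^\set{A}-\max\left\{I_W(r) \;\middle|\; r \text{ lies in a face disjoint from } \Pi^\set{A}\right\}
\end{equation}
is positive, and
\begin{equation}
I_W(p)\leq C^\set{A}-\frac{\delta^\set{A}}{4}\,\big\|p-p^{\Pi^\set{A}}\big\|_2^2 \qquad\text{for every } p\in\set{P}_\set{A},
\end{equation}
where $p^{\Pi^\set{A}}$ is the point of $\Pi^\set{A}$ nearest to $p$.
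\end{theorem}
\begin{proof}
Given $p\in\set{P}_\set{A}\setminus\Pi^\set{A}$, choose a decomposition~\eqref{eq:decomposition} with $p_0\in\Pi^\set{A}$, $p_1\in\set{P}_\set{A}$ and $t$ minimal.
As before, it exists by compactness, and $t>0$.
Let $\set{B}\defeq\{a\in\set{A}\mid\langle p_1,a\rangle=0\}$, so that $p_1\in\set{F}_\set{B}$.

Suppose that there is some $\pi\in\set{F}_\set{B}\cap\Pi^\set{A}$.
For small $\varepsilon\in(0,1)$, the number $\langle p_1-\varepsilon\pi,a\rangle$ is zero for $a\in\set{B}$ and positive for each of the finitely many $a\in\set{A}\setminus\set{B}$.
Hence $r\defeq(p_1-\varepsilon\pi)/(1-\varepsilon)$ lies in $\set{P}_\set{A}$, and~\eqref{eq:improve} contradicts the minimality of $t$.
So $\set{F}_\set{B}$ is a face disjoint from $\Pi^\set{A}$.

The union of all such faces is compact, contains $p_1$, and contains no maximizer.
Therefore $\delta^\set{A}>0$ and $I_W(p_1)\leq C^\set{A}-\delta^\set{A}$.
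The segment from $p_0$ to $p_1$ lies in $\set{P}_\set{A}$, so Lemma~\ref{lem:segment} gives $C^\set{A}-I_W(p)\geq\delta^\set{A}t^2/2$.
Inequality~\eqref{eq:distance}, with $\Pi^\set{A}$ in place of $\Pi$, completes the proof.
\end{proof}

%***********************************************************
\end{document}
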